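# Second-Order Swap Regret Minimization Through Log-Concave Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear swap regret over a convex body in $\mathbb R^d$ that is accessed through linear optimization. Anagnostides, Farina, Fishelson, Luo, and Schneider (2026) gave an algorithm with regret $O(d\sqrt T)$, efficient once the John ellipsoid is known, and proved that this rate is optimal in the worst case. Their bound is the same for every deviation and every loss sequence.

We give a polynomial-time algorithm whose regret against each affine deviation $\phi$ is $O(d\sqrt{V^+\log T}+1)$. Here $V^+$ sums the squared gains of $\phi$ over only those rounds in which $\phi$ beats the learner. No John ellipsoid is needed. When one is available, a variant attains the corresponding two-sided bound while keeping the $O(d\sqrt T)$ guarantee. Both algorithms have small-loss bounds and $O(d^2\log T)$ linear swap regret for exp-concave losses. We prove a matching $\Omega(d^2\log T)$ lower bound, so the factor $d\sqrt{\log T}$ is optimal. Finally, one-sidedness lets us bound profile swap regret itself, rather than the distance used as its proxy. When the opponent plays on an integral polytope in $[-1,1]^d$, as in Bayesian and extensive-form games, we obtain $O(d\sqrt{T\log T})$. This is minimax optimal over such polytopes up to $\sqrt{\log T}$.

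## 1 Introduction

In online linear optimization, a learner picks $p_t$ from a convex body $\mathcal P\subset\mathbb R^d$ and then pays $\langle\ell_t,p_t\rangle$. Its *linear swap regret* is the most it could have saved by passing all its decisions through one affine map from $\mathcal P$ to itself (Gordon et al., 2008). On the simplex this is ordinary swap regret. In general convex games, players who keep it small approach the set of linear correlated equilibria. A stronger benchmark, *profile swap regret*, characterizes the learners that a strategic opponent cannot manipulate (Arunachaleswaran et al., 2025).

Daskalakis et al. (2025) showed that linear swap regret $O(d^4\sqrt T)$ is attainable in polynomial time with oracle access to $\mathcal P$. Anagnostides et al. (2026), henceforth AFFLS, lowered this to the optimal $O(d\sqrt T)$. They combined the approachability algorithm of Bernstein and Shimkin (2015) with preconditioning by the John ellipsoid. Farina and Perdomo (2026) later obtained $\sqrt T$ bounds through multicalibration.

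These guarantees do not improve on easy data. External regret, by contrast, is much smaller when the comparator has small loss or the losses are curved, and a single second-order bound explains both effects (van Erven and Koolen, 2016). The reduction of Gordon et al. transfers that bound to linear swap regret. However, it requires optimizing over all affine self-maps of $\mathcal P$, which is intractable (Daskalakis et al., 2025).

There is also a gap concerning profile swap regret. AFFLS control the Euclidean distance from the play to the set where this regret vanishes. Arunachaleswaran et al. use the same distance to obtain $O(\sqrt T)$ regret in each fixed polytope game. The conversion depends on the game: in three dimensions the distance can be $O(1/T)$ while the regret is $T$ (Proposition 4.1).

### 1.1 Our results

For an affine map $\phi:\mathcal P\to\mathcal P$, let $r_t(\phi)=\langle\ell_t,p_t-\phi(p_t)\rangle$. Writing $x_+=\max\{x,0\}$, put
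$$
\mathsf{Reg}_T(\phi)=\sum_{t=1}^T r_t(\phi),\qquad V_T(\phi)=\sum_{t=1}^T r_t(\phi)^2,\qquad V_T^+(\phi)=\sum_{t=1}^T r_t(\phi)_+^2 .
$$
Losses satisfy $|\langle\ell_t,p\rangle|\le1$ on $\mathcal P$, so $V_T^+(\phi)\le V_T(\phi)\le4T$.

**Theorem 1.1.** *Let $\mathcal P\subset\mathbb R^d$ be a convex body with a linear optimization oracle.*

*(a) There is an efficient algorithm such that, simultaneously for all $\phi$,*
$$\mathsf{Reg}_T(\phi)\le O\Big(d\sqrt{V_T^+(\phi)\log T}\Big)+2 .$$

*(b) Given the John ellipsoid of $\operatorname{conv}(\mathcal P,-\mathcal P)$, there is an efficient algorithm such that, simultaneously for all $\phi$,*
$$\mathsf{Reg}_T(\phi)\le O\Big(\min\Big\{d\sqrt T,\ \ d\sqrt{V_T(\phi)\log T}+d^2\log T\Big\}\Big).$$

Part (b) contains the $O(d\sqrt T)$ bound of AFFLS under the same preprocessing. Both parts give a small-loss bound, and both give $O(d^2\log T)$ regret for exp-concave losses without being told the curvature (Corollary 3.5). The dependence on $d$ and the logarithm are both necessary.

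**Theorem 1.2.** *For $d\ge4$ and $T\ge d^7$, there is a convex body in $\mathbb R^d$ on which every learner has expected linear swap regret $\Omega(d^2\log T)$ for some sequence of normalized $1$-exp-concave losses. Consequently, any guarantee $\mathsf{Reg}_T(\phi)\le\sqrt{\Lambda V_T(\phi)}+\Lambda$ for all $\phi$ requires $\Lambda=\Omega(d^2\log T)$.*

Finally, we strengthen the benchmark. Let the opponent choose $\ell_t$ from a compact convex set $\mathcal L\subseteq[-1,1]^n$. Let the learner's loss be any bi-affine function with values in $[-1,1]$, and let $R(p,\ell)\le2$ be the excess loss of $p$ over a best response to $\ell$.

**Theorem 1.3.** *Let $Q$ be a known positive integer. Suppose that either*

*(i) $\mathcal L$ has a membership oracle and every $\ell_t$ lies in $Q^{-1}\mathbb Z^n$, or*

*(ii) $\mathcal L$ is a polytope with vertices in $Q^{-1}\mathbb Z^n$ and a linear optimization oracle.*

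*Then an efficient algorithm has profile swap regret*
$$O\left(\sqrt{dn\log(QT)\sum\nolimits_{t}R(p_t,\ell_t)^2}+1\right)\le O\Big(\sqrt{dnT\log(QT)}\Big).$$

The constant is absolute, and nothing is assumed about the conditioning of $\mathcal P$ or of the payoffs. Bayesian and extensive-form games fall under (ii) with $Q=1$. So does the instance on which AFFLS prove that linear swap regret is $\Omega(d\sqrt T)$ for $T=\Omega(d^4)$. Thus, for $n=d$ and $Q=1$, profile swap regret has the same minimax rate as linear swap regret, up to $\sqrt{\log T}$.

These improvements have a computational price. Our algorithms are randomized and store the history, so their time per round grows polynomially with $T$.

**Technical approach.** We run continuous exponential weights on a box of linear tests. The box contains every deviation multiplied by every relevant learning rate, so a single log-concave distribution covers all scales. We apply the minimax step of Bernstein and Shimkin to its centroid. The step returns either a strategy that is safe against the centroid, or a valid inequality that removes a quarter of the weight.

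Second-order analyses usually charge for both tails of the instantaneous regret. A centered log-concave variable has comparable mass on its two sides, so a penalty on the right tail alone pays for the whole variance (Lemma 3.2). This is what reaches profile swap regret, whose dual certificates are bounded above but not below.

## 2 Preliminaries

The horizon $T\ge2$ is known, and the adversary may see $p_t$ before choosing the loss. We write $\hat x=(1,x)$ and fix $\epsilon=1/T$. An algorithm is *efficient* if, for every $\delta>0$, it meets its guarantee with probability $1-\delta$ using a number of oracle calls and arithmetic operations polynomial in the input size, $T$, and $1/\delta$.

**Linear swap regret.** Let $\operatorname{End}(\mathcal P)$ be the set of affine maps from $\mathcal P$ to itself. Linear swap regret is $\max_{\phi\in\operatorname{End}(\mathcal P)}\mathsf{Reg}_T(\phi)$. In Section 3 we assume, like AFFLS, that $0\in\mathcal P$, and we take $\mathcal L=\{\ell:|\langle\ell,p\rangle|\le1\text{ for all }p\in\mathcal P\}$. We write $b(\ell)$ for a best response to $\ell$.

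For differentiable convex losses $f_t$, linear swap regret is $\max_\phi\sum_t\big(f_t(p_t)-f_t(\phi(p_t))\big)$. We call $f$ *normalized* if $|\langle\nabla f(p),q-q'\rangle|\le1$ for all $p,q,q'\in\mathcal P$, and *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave.

**Profile swap regret.** For a bi-affine loss $u:\mathcal P\times\mathcal L\to[-1,1]$, let $R(p,\ell)=u(p,\ell)-\min_qu(q,\ell)$. Following Arunachaleswaran et al. (2025),
$$
\mathsf{ProfileSwapReg}_T=\min\Big\{\sum_k\omega_kR(q_k,y_k)\ :\ \sum_k\omega_k\,\hat y_k\otimes\hat q_k=\sum_{t=1}^T\hat\ell_t\otimes\hat p_t\Big\},
$$
where the minimum is over finite families with $\omega_k\ge0$, $q_k\in\mathcal P$, and $y_k\in\mathcal L$. Dropping the constant coordinates only lowers this quantity.

**Standard tools.** We use the following facts.

**Fact 2.1** (Lovász and Vempala, 2007, Section 5). *Linear images of log-concave distributions are log-concave. A real log-concave variable with standard deviation $\sigma>0$ has density at most $1/\sigma$, and has mass at least $1/e$ on each side of its mean.*

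**Fact 2.2** (Lovász and Vempala, 2006). *Let $w$ be a log-concave function on $\mathbb R^D$ with an evaluation oracle. Suppose that $w\le e^A$ everywhere, $w\ge e^{-A}$ on a known ball of radius $r$, and $w=0$ outside a known ball of radius $r'$. With failure probability $\delta$, one can sample from the density proportional to $w$ within total variation distance $\delta$, and estimate $\int w$ within relative error $\delta$, in time $\mathrm{poly}(D,A,\log(r'/r),1/\delta)$.*

**Fact 2.3** (Awerbuch and Kleinberg, 2008). *With polynomially many oracle calls one can find affinely independent $x_0,\dots,x_d\in\mathcal P$ such that every $p\in\mathcal P$ satisfies $\hat p=\sum_i\lambda_i(p)\hat x_i$ with $|\lambda_i(p)|\le2$.*

**Fact 2.4** (Grötschel et al., 1993, Chapter 4). *Consider two compact convex sets, each with a membership or linear optimization oracle and with known inner and outer balls in its affine hull. For a bi-affine function $g$ on their product, one can find an $\epsilon$-saddle point, meaning a pair $(p,\ell^*)$ with $\max_\ell g(p,\ell)\le\min_qg(q,\ell^*)+\epsilon$. The time is polynomial in the dimensions and in the logarithms of the radius ratios, the range of $g$, and $1/\epsilon$.*

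## 3 Second-order linear swap regret via approachability

This section establishes Theorem 1.1. Running times are analyzed in Appendix B, and omitted proofs appear in Appendix C.

### 3.1 Reducing to approachability with cuts

Suppose round $t$ produces a payoff vector $z_t\in\mathbb R^D$. A *test* is a point $\theta$ of the box $\mathcal B=[-H,H]^D$. A *responder* takes a test $\theta$ and returns one of the following:

- a *cut*, which is a vector $s$ with $\langle\theta,s\rangle>\epsilon$;
- a *move*, which is a strategy ensuring $\langle\theta,z_t\rangle\le2\epsilon$ whatever loss arrives.

When $z_t=z(p_t,\ell_t)$ for a bi-affine map $z$, the step of Bernstein and Shimkin gives a responder. Compute an $\epsilon$-saddle point $(p,\ell^*)$ of $\langle\theta,z(\cdot,\cdot)\rangle$ and put $s=z(b(\ell^*),\ell^*)$. By the definition of a saddle point,
$$
\langle\theta,z(p,\ell)\rangle\le\langle\theta,s\rangle+\epsilon\qquad\text{for all }\ell\in\mathcal L.\tag{1}
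$$
Hence either $s$ is a cut or $p$ is a move.

We call a test $\theta$ *$\kappa$-robust* if $\langle\theta,s\rangle\le0$ for every cut $s$ returned so far, and there is a measurable set $N$ such that

- $\theta+N\subseteq\mathcal B$ and $\operatorname{vol}(N)\ge e^{-\kappa}\operatorname{vol}(\mathcal B)$;
- $|\langle\nu,v\rangle|\le\epsilon$ for every $\nu\in N$ and every cut or payoff vector $v$ seen so far.

**Lemma 3.1.** *Let $z(p,\ell)_{ij}=\lambda_i(p)\langle\ell,x_j\rangle$ for $0\le i,j\le d$, and let $H=3T^2+1$. For each $\phi\in\operatorname{End}(\mathcal P)$ there is $\theta_\phi$ with $\langle\theta_\phi,z(p,\ell)\rangle=\langle\ell,p-\phi(p)\rangle$. For the responder above, $\eta\theta_\phi$ is $\kappa$-robust at all times and for all $\eta\in[0,T^2]$, with $\kappa=O(d^2\log(dT))$.*

### 3.2 Log-concave weights

Fix $c=10^{-4}$ and define
$$
\psi(x)=\begin{cases}x,&x\le0,\\ x-x^2/(2c),&0\le x\le c,\\ c/2,&x\ge c.\end{cases}
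$$
This function is concave, nondecreasing, and $1$-Lipschitz. It satisfies $\psi(x)\ge x-x_+^2/(2c)$, so negative values carry no second-order penalty. The next lemma shows that none is needed.

**Lemma 3.2.** *Let $Y$ be log-concave with standard deviation $\sigma$, and suppose $|\mathbb EY|\le\zeta\sigma$ for some $\zeta\le1/100$. Then*
$$\Pr[Y\ge\sigma/10]\ge\tfrac14,\qquad\Pr[Y\le-\sigma/10]\ge\tfrac14,\qquad\mathbb E\,e^{\psi(Y)}\le1+\zeta .$$

From now on $\zeta=1/(100T)$. An *approximate centroid* of a distribution over tests is a point $\bar\theta$ such that, for every $v$, $|\langle\bar\theta-\mathbb E\theta,v\rangle|$ is at most $\zeta$ times the standard deviation of $\langle\theta,v\rangle$.

> **Algorithm 1: Log-concave weights with cuts**
>
> Initialize $K\gets\mathcal B$ and $w\equiv1$. For $t=1,\dots,T$:
>
> 1. Compute an approximate centroid $\bar\theta$ of the density proportional to $w$ on $K$, and pass it to the responder.
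> 2. If the responder returns a cut $s$, set $K\gets K\cap\{\theta:\langle\theta,s\rangle\le\epsilon\}$ and return to step 1.
> 3. Otherwise **play** the move, **observe** $z_t$, and set $w(\theta)\gets w(\theta)e^{\psi(\langle\theta,z_t\rangle)}$.

**Theorem 3.3.** *Algorithm 1 has the following properties.*

1. *Every test $\theta$ that is $\kappa$-robust at the end satisfies $\sum_t\psi(\langle\theta,z_t\rangle)\le\kappa+4$.*
2. *If $\eta\theta$ is $\kappa$-robust at the end for every $\eta\in[0,T]$, then*
$$\sum_t\langle\theta,z_t\rangle\le\sqrt{\frac{2(\kappa+4)}c\sum_t\langle\theta,z_t\rangle_+^2}+2 .$$
3. *If $0$ is $\kappa$-robust throughout, there are at most $4(\kappa+4)$ cuts.*

For $T\ge d$, Theorem 1.1(a) follows from Lemma 3.1 and the second property. For $T<d$ it holds for any learner, because $\mathsf{Reg}_T(\phi)\le\sqrt{TV_T^+(\phi)}$ by Cauchy–Schwarz.

### 3.3 Keeping the worst-case rate

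The bound just proved can exceed $d\sqrt T$ by a factor $\sqrt{\log T}$. To remove this, we add the quadratic potential used by AFFLS to the total weight.

Change coordinates linearly so that $\operatorname{conv}(\mathcal P,-\mathcal P)$ is in John's position, and transform the losses to preserve inner products. In this subsection $z(p,\ell)=(\ell\otimes p,\ell)$, and $\theta_\phi=(I-M,-a)$ for $\phi(p)=Mp+a$. The estimates of AFFLS (Section 3.3) give
$$
\|z(p,\ell)\|_F\le\sqrt{d+1},\qquad\|\theta_\phi\|_F\le\sqrt d+3\sqrt{3d}\le7\sqrt d.\tag{2}
$$
Let $D=d(d+1)$, $H=2d$, $\tau=1/((d+1)T)$, and $\chi(x)=x-2x^2/c$. Write $W=\operatorname{vol}(\mathcal B)^{-1}\int_Kw$ for the total weight.

> **Algorithm 2: Log-concave weights with a quadratic potential**
>
> Initialize $K\gets\mathcal B$, $w\equiv1$, and $U\gets0$. For $t=1,\dots,T$:
>
> 1. Compute an approximate centroid $\bar\theta$ and an estimate $\widetilde W$ with $|\widetilde W-W|\le\epsilon W$.
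> 2. Compute an $\epsilon$-saddle point $(p,\ell^*)$ of $\langle\widetilde W\bar\theta+2\tau U,z(\cdot,\cdot)\rangle$, and set $s\gets z(b(\ell^*),\ell^*)$.
> 3. If $\langle\bar\theta,s\rangle>\epsilon$, add the constraint $\langle\theta,s\rangle\le\epsilon$ to $K$ and return to step 1.
> 4. Find $\ell\in\mathcal L$ maximizing $\langle\bar\theta,z(p,\ell)\rangle$ within $c/20$. If the value exceeds $c/5$, add the constraint $\langle\theta,z(p,\ell)\rangle\le c/5$ to $K$ and return to step 1.
> 5. **Play** $p$ and **observe** $z_t=z(p,\ell_t)$. Set $w(\theta)\gets w(\theta)e^{\chi(\langle\theta,z_t\rangle)}$ and $U\gets U+z_t-s$.

**Theorem 3.4.** *Algorithm 2 maintains $W+\tau\|U\|_F^2\le e^6$ and satisfies the bound in Theorem 1.1(b).*

### 3.4 Consequences

For convex losses, we run either algorithm on $\ell_t=\nabla f_t(p_t)$.

**Corollary 3.5.** *Both algorithms satisfy the first two statements below, and Algorithm 1 satisfies the third.*

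1. *Let $L_T(\phi)=\sum_t\langle\ell_t,\phi(p_t)-b(\ell_t)\rangle$. Then $\mathsf{Reg}_T(\phi)\le O\big(d\sqrt{L_T(\phi)\log T}+d^2\log T\big)$.*
2. *For normalized $\alpha$-exp-concave losses with $\alpha\le1$, linear swap regret is $O(d^2\log T/\alpha)$.*
3. *There are weights $\omega_t\in[0,1]$ with $\sum_t(1-\omega_t)=O(d\sqrt{T\log T})$ and $\max_\phi\sum_t\omega_tr_t(\phi)=O(1/T)$.*

The third statement says that the regret is carried by few rounds. Discarding a total weight of $O(d\sqrt{T\log T})$ removes essentially all of it, for all deviations at once.

## 4 Beyond linear swap regret

### 4.1 Profile swap regret

We first show why a distance bound is not enough. Let $\mathcal S=\operatorname{conv}\{\hat\ell\otimes\hat p:R(p,\ell)=0\}$.

**Proposition 4.1.** *For every even $T\ge4$, there is a polytope game with $d=n=3$ and $Q=T^2$, and a sequence of play, such that $\frac1T\sum_t\hat\ell_t\otimes\hat p_t$ is within Euclidean distance $O(1/T)$ of $\mathcal S$, while $\mathsf{ProfileSwapReg}_T=T$.*

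In this game Theorem 1.3 guarantees $O(\sqrt{T\log T})$. Its proof uses the dual form of the regret. A *certificate* is a bi-affine function $F$ with $F\le R$ on $\mathcal P\times\mathcal L$.

**Lemma 4.2.** *$\mathsf{ProfileSwapReg}_T=\sup_F\sum_tF(p_t,\ell_t)$, where $F$ ranges over certificates.*

Each affine deviation gives a certificate $u(p,\ell)-u(\phi(p),\ell)$, so profile swap regret dominates linear swap regret. General certificates are unbounded below. We therefore record a certificate only through its values at losses that have actually occurred.

**Coordinates from the observed losses.** Assume case (i) of Theorem 1.3, and let $\mathcal L_t=\mathcal L\cap\operatorname{aff}(\ell_1,\dots,\ell_{t-1})$. Call round $t$ *new* if $\ell_t\notin\mathcal L_t$. There are at most $n+1$ new rounds; denote their losses by $y_1,y_2,\dots$.

Each $\ell\in\mathcal L_t$ has a unique expansion $\hat\ell=\sum_j\beta_j(\ell)\hat y_j$ in the $y_j$ seen so far. Set the remaining coordinates $\beta_j(\ell)$, for $j\le n+1$, to zero. These coordinates do not change in later rounds. Put
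$$
z(p,\ell)_{ij}=\lambda_i(p)\beta_j(\ell),\qquad D=(d+1)(n+1),\qquad H=2(d+1)T^3+1 .
$$

Run Algorithm 1 with the responder (1) on $\mathcal P\times\mathcal L_t$, making an arbitrary move in round 1. Given the move $p_t'$, play
$$
p_t=\Big(1-\frac1T\Big)p_t'+\frac1{T(d+1)}\sum_{i=0}^dx_i .\tag{3}
$$
Report $z_t=0$ if the round is new, and $z_t=z(p_t',\ell_t)$ otherwise.

**Lemma 4.3.** *Let $F$ be a certificate with $\sum_tF(p_t,\ell_t)\ge0$. There is $\theta_F$ such that $\langle\theta_F,z_t\rangle=F(p_t',\ell_t)$ in every round that is not new, and $\eta\theta_F$ is $\kappa$-robust for all $\eta\in[0,T]$, with $\kappa=O(D\log(DQT))$. The test $0$ is $\kappa$-robust throughout.*

Because $F_+\le R$, Theorem 3.3 now applies regardless of how negative $F$ is. Case (ii) reduces to case (i) by rounding. Appendix C completes the proof of Theorem 1.3.

### 4.2 Swap deviations with polynomial dimension

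Let $m:\mathcal P\to\mathbb R^{D'}$ be an efficiently computable feature map whose first $d$ coordinates are $p$. Consider all self-maps of $\mathcal P$ of the form $\phi(p)=Mm(p)$, and let $k=dD'$. The learner plays distributions $\mu_t$, and now $r_t(\phi)=\mathbb E_{p\sim\mu_t}\langle\ell_t,p-\phi(p)\rangle$.

Suppose that all entries of $\ell$, $m(p)$, and $M$ are at most $\Gamma\ge1$ in absolute value, and that $\mathcal L$ contains the ball of radius $1/\Gamma$ about the origin.

**Theorem 4.4.** *There is an efficient algorithm with $\mathsf{Reg}_T(\phi)\le O\big(\sqrt{k\,V_T^+(\phi)\log(\Gamma T)}\big)+2$ for all such $\phi$.*

The bound of AFFLS for this class is $\sqrt T$ times the product of the norms of $\ell$, $m(p)$, and $M$. Here those norms enter only through a logarithm.

## 5 A matching lower bound

We adapt the product construction of AFFLS. One factor forces the learner through many vertices, and the other exploits this. For curved losses, the second factor will hide $\Omega(d^2)$ independent estimation problems.

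**The setup.** Let $k=\lfloor d/2\rfloor$ and $\mathcal P=\Delta_k\times[-1,1]^{d-k+1}$, where the simplex $\Delta_k$ is viewed as a body in $\mathbb R^{k-1}$. Write strategies as $(x,a)$.

Put $\rho^2=1/(4k\sqrt T)$. For $(i,j)\in[k]^2$, draw $\vartheta_{ij}$ independently from the density $\rho^{-1}\cos^2(\pi\vartheta/2\rho)$ on $[-\rho,\rho]$. Divide time into blocks $(i,j)$, taken in lexicographic order, each of length $B=\lfloor T/k^2\rfloor$. Leftover rounds have zero loss and are omitted from all sums. In block $(i,j)$ the loss is
$$
f_t(x,a)=\Big(1+\sum_{h<i}x_h+\frac1{\sqrt T}\sum_{h>i}x_h\Big)^2+(a_j-\xi_t)^2,
$$
where $\xi_t\in\{-1,1\}$ is a fresh sign with mean $\vartheta_{ij}$.

Each $f_t$ is the squared norm of an affine map and is at most $8$, so it is $\frac1{16}$-exp-concave. Also $|\langle\nabla f_t(p),q-q'\rangle|\le12$. Hence $f_t/16$ is normalized and $1$-exp-concave.

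Fix a learner. Let $\mathcal R$ be its largest expected linear swap regret over all fixed length-$T$ sequences of these losses and zero losses. Let $(i_t,j_t)$ be the block containing round $t$.

**Forcing the learner through the vertices.** Any prefix can be padded with zero losses, so the bound $\mathcal R$ holds on every prefix. This pins down the first component.

**Lemma 5.1.** $\ \mathbb E\sum_t(1-x_{t,i_t})\le(k\mathcal R+2)\sqrt T$.

**Charging for estimation.** Since $x_t$ is close to vertex $i_t$, a linear function of $x_t$ recovers the current mean. The learner has to estimate that mean from samples.

**Lemma 5.2.** $\ 2\mathcal R+1\ge\frac{k^2}2\log\Big(1+\frac{\sqrt T}{40k^3}\Big)$.

For $T\ge d^7$, the logarithm is at least $\log(1+T^{1/14}/5)\ge\frac1{70}\log T$. This proves the first claim of Theorem 1.2. By the proof of Corollary 3.5(2), a guarantee $\sqrt{\Lambda V_T(\phi)}+\Lambda$ gives regret $O(\Lambda)$ on normalized $1$-exp-concave losses. The second claim follows, even if the guarantee may fail with probability $1/T$.

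## 6 Conclusions and future research

Linear swap regret over a general convex body admits an efficient bound that adapts to each deviation, with the optimal factor $d\sqrt{\log T}$. Its one-sided form also controls profile swap regret with the optimal dependence on dimension.

We do not know whether the factor $\sqrt{\log T}$ is necessary for worst-case profile swap regret when $Q=1$, or whether Theorem 1.1(b) holds with $V_T^+$ in place of $V_T$. It would also be useful to have a deterministic algorithm that does not store the history.

## A Further related work

The closest consequence of earlier work comes from running MetaGrad (van Erven and Koolen, 2016) over $\operatorname{End}(\mathcal P)$ inside the reduction of Gordon et al. (2008). This gives $O(d\sqrt{V_T(\phi)\log T}+d^2\log T)$. That algorithm is inefficient under oracle access, its bound is two-sided, and it does not give the $O(d\sqrt T)$ rate. For portfolios on the simplex, logarithmic regret against linear deviations goes back to Stoltz and Lugosi (2005).

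Pollatos and Marchesi (2026) obtain rates below $\sqrt T$ in self-play on polytopes, whereas our bounds hold against arbitrary losses. Fishelson and Mohri (2026) study approachability at fixed accuracy in high dimensions, including its connection to profile swap regret.

Several of our ingredients come from elsewhere.

- Continuous exponential weights appears in Cover (1991) and Hazan et al. (2007). The curvature inequality in Corollary 3.5 is essentially from the latter. Ito et al. (2020) use log-concavity of such weights to obtain data-dependent bandit bounds.
- Quadratic surrogates like $\chi$ come from Cesa-Bianchi et al. (2007) and Koolen and van Erven (2015).
- Cutting at a sampled centroid is the method of Bertsimas and Vempala (2004).
- The alternative between a move and a cut is the semi-separation idea of Daskalakis et al. (2025), which Arunachaleswaran et al. (2025) applied to approachability.

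## B Implementation with approximate centroids

The weight $w\mathbf 1_K$ is log-concave because $\psi$ and $\chi$ are concave. It is supported in $\mathcal B$ and is at most $e^T$. In each application it is at least $1/e$ on the set $N$ constructed in Appendix C. That set contains a known ball about the origin whose inverse radius has polynomially bounded logarithm. Fact 2.2 therefore applies, and it also supplies $\widetilde W$.

Let $\Sigma$ be the covariance of the current density, and let $\bar\theta$ be the mean of $J$ independent samples. Then
$$\mathbb E\|\Sigma^{-1/2}(\bar\theta-\mathbb E\theta)\|^2=D/J.$$
By Markov's inequality, $\bar\theta$ is an approximate centroid except with probability $D/(J\zeta^2)$. This event covers all directions, so it does not matter that the adversary chooses the loss afterwards.

Algorithm 1 computes $T+O(\kappa)$ centroids, and Algorithm 2 computes $O(T\kappa)$. A union bound over estimation and sampling errors gives failure probability $\delta$ with polynomial $J$. If the stated number of cuts is exceeded, an estimate has failed, and the algorithm may play arbitrarily.

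It remains to check the hypotheses of Fact 2.4.

- In the coordinates $\lambda$, the body $\mathcal P$ contains the standard simplex and lies in $[-2,2]^{d+1}$.
- In Section 3, two optimizations over $\mathcal P$ decide membership in $\mathcal L$. Moreover, $\mathcal L$ lies between the explicit polytope $\{\ell:\max_j|\langle\ell,x_j\rangle|\le1\}$ and its scaling by $1/(2d+2)$.
- In Section 4.1, $\mathcal L_t$ contains the standard simplex in the coordinates $\beta$. Cramer's rule gives $|\beta_j|\le(n+1)!\,Q^{n+1}$.

## C Omitted proofs

**Proof of Lemma 3.1.** Set $(\theta_\phi)_{ij}=\mathbf 1[i=j]-\lambda_j(\phi(x_i))$. Since $\phi$ is affine and $\sum_i\lambda_i(p)=1$,
$$
\langle\ell,p-\phi(p)\rangle=\sum_i\lambda_i(p)\langle\ell,x_i-\phi(x_i)\rangle=\langle\theta_\phi,z(p,\ell)\rangle .
$$
This is nonpositive when $p=b(\ell)$, so $\langle\theta_\phi,s\rangle\le0$ for every cut.

The entries of $\theta_\phi$ and $z$ are at most $3$ and $2$ in absolute value, respectively. With $D=(d+1)^2$, we may therefore take $N=[-\rho,\rho]^D$ for $\rho=1/(2DT)$. This gives $\kappa=D\log(H/\rho)$. ∎

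**Proof of Lemma 3.2.** The case $\sigma=0$ is trivial. Otherwise, both $\sigma/10$ and $-\sigma/10$ are within $0.11\sigma$ of the mean. By Fact 2.1, each tail probability is at least $1/e-0.11>1/4$.

Suppose $\sigma\le1/160$. We have $e^x\le1+x+x^2$ for $x\le1$, and $|\psi(y)|\le|y|$. Therefore
$$
\mathbb Ee^{\psi(Y)}\le1+\zeta\sigma+2\sigma^2-\mathbb E[Y-\psi(Y)] .
$$
The function $y-\psi(y)$ is nonnegative and nondecreasing. For $y\ge0$ it is at least $\min\{y^2/(2c),y/2\}$. The bound on the right tail gives
$$
\mathbb E[Y-\psi(Y)]\ge\frac14\min\Big\{\frac{\sigma^2}{200c},\frac\sigma{20}\Big\}\ge2\sigma^2,
$$
so $\mathbb Ee^{\psi(Y)}\le1+\zeta$.

Suppose instead that $\sigma>1/160$. Since $\psi\le c/2$, the bound on the left tail gives
$$
\mathbb Ee^{\psi(Y)}\le\tfrac34e^{c/2}+\tfrac14e^{-1/1600}\le1+\tfrac34c-\tfrac1{12800}<1 .\qquad∎
$$

**Proof of Theorem 3.3.** We track $W=\operatorname{vol}(\mathcal B)^{-1}\int_Kw$, which starts at $1$. Let $\Theta$ have the current density. For every $v$, the variable $\langle\Theta-\bar\theta,v\rangle$ satisfies the hypothesis of Lemma 3.2.

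A cut removes all $\theta$ with $\langle\theta-\bar\theta,s\rangle\ge0$, so it multiplies $W$ by at most $3/4$.

For a move, let $Y=\langle\Theta-\bar\theta,z_t\rangle$. Then $\langle\Theta,z_t\rangle\le Y+2\epsilon$, so $\psi(\langle\Theta,z_t\rangle)\le\psi(Y)+2\epsilon$. The update multiplies $W$ by at most $(1+\zeta)e^{2\epsilon}\le e^{3/T}$. Thus $W\le e^3(3/4)^j$ once $j$ cuts have been made.

If $\theta$ is $\kappa$-robust, then $\theta+N\subseteq K$. On this set $w\ge w(\theta)/e$, because $\psi$ is $1$-Lipschitz. Hence
$$
\exp\Big(\sum_t\psi(\langle\theta,z_t\rangle)-\kappa-1\Big)\le W\le e^3(3/4)^j .
$$
This proves the first property. Taking $\theta=0$ proves the third.

For the second, let $\kappa'=\kappa+4$ and $V=\sum_t\langle\theta,z_t\rangle_+^2$. If $\kappa'\ge T$, Cauchy–Schwarz suffices. Otherwise, the first property applied to $\eta\theta$ gives
$$\sum_t\langle\theta,z_t\rangle\le\frac{\eta V}{2c}+\frac{\kappa'}\eta\qquad(0<\eta\le T).$$
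Choose $\eta=\min\{T,\sqrt{2c\kappa'/V}\}$. The right side is then at most $\sqrt{2\kappa'V/c}$ or at most $2\kappa'/T\le2$. ∎

**Proof of Theorem 3.4.** Let $\Psi=W+\tau\|U\|_F^2$, which starts at $1$. As before, a cut in step 3 or 4 multiplies $W$ by at most $3/4$.

Consider step 5, and put $\mu=\langle\bar\theta,z_t\rangle$ and $X=\langle\Theta,z_t\rangle$. The set $\mathcal L$ is symmetric and $z$ is linear in $\ell$, so step 4 ensures $|\mu|\le c/4$. Thus $\chi'(\mu)\in[0,2]$. With $Y=\chi'(\mu)(X-\mu)$,
$$
\chi(X)=\chi(\mu)+Y-\frac2c(X-\mu)^2\le\chi(\mu)+Y-\frac{Y^2}{2c}\le\chi(\mu)+\psi(Y).
$$
Also $e^{\chi(\mu)}\le e^{\mu-\mu^2}\le1+\mu$. By Lemma 3.2, the new weight is at most $W(1+\mu)(1+\zeta)$. So $W$ increases by at most $\widetilde W\mu+2\epsilon W$.

By (2), $\tau\|U\|_F^2$ increases by at most $2\tau\langle U,z_t-s\rangle+4\epsilon$. By (1) and step 3,
$$
\widetilde W\mu+2\tau\langle U,z_t-s\rangle\le\widetilde W\langle\bar\theta,s\rangle+\epsilon\le(2W+1)\epsilon .
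$$
In total, $\Psi$ increases by at most $(4W+5)\epsilon\le5(\Psi+1)/T$. Hence $\Psi\le2e^5\le e^6$ throughout.

Since $\langle\theta_\phi,s\rangle\le0$ in every round,
$$\mathsf{Reg}_T(\phi)\le\langle\theta_\phi,U\rangle\le7e^3\sqrt{d(d+1)T}.$$

For the other bound, let $0\le\eta\le c/20$ and $N=[-\rho,\rho]^D$ with $\rho=c/(10DT)$. By (2), $|\langle\nu,z(p,\ell)\rangle|\le c/(10T)$ for all $\nu\in N$. Every $\theta\in\eta\theta_\phi+N$ therefore lies in $\mathcal B$, satisfies $|\langle\theta,z(p,\ell)\rangle|\le c/5$ everywhere, and survives both kinds of cut. The function $\chi$ is $2$-Lipschitz on $[-c/4,c/4]$. With $\kappa=D\log(H/\rho)$, it follows that
$$
\exp\Big(\sum_t\chi(\eta r_t(\phi))-\kappa-1\Big)\le W\le e^6 .
$$
Taking $\eta=0$ shows that each round has $O(\kappa)$ cuts. For $\eta>0$ we get
$$\mathsf{Reg}_T(\phi)\le\frac{2\eta}cV_T(\phi)+\frac{\kappa+7}\eta .$$
Optimizing $\eta$ gives $O(\sqrt{\kappa V_T(\phi)}+\kappa)$. If $T\ge d$, then $\kappa=O(d^2\log T)$. If $T<d$, the trivial bound $2T$ suffices. ∎

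**Proof of Corollary 3.5.** Both algorithms satisfy $\mathsf{Reg}_T(\phi)\le\sqrt{\Lambda V_T(\phi)}+\Lambda$ with $\Lambda=O(d^2\log T)$.

(1) The number $r_t(\phi)$ is the difference of $\langle\ell_t,p_t-b(\ell_t)\rangle$ and $\langle\ell_t,\phi(p_t)-b(\ell_t)\rangle$. Both lie in $[0,2]$, so $r_t(\phi)^2$ is at most twice their sum. Hence $V_T(\phi)\le4L_T(\phi)+2\mathsf{Reg}_T(\phi)$. Substituting and solving the quadratic inequality gives the claim.

(2) Write $r_t=r_t(\phi)$, so that $|r_t|\le1$. Concavity of $e^{-\alpha f_t}$ gives $e^{-\alpha f_t(\phi(p_t))}\le e^{-\alpha f_t(p_t)}(1+\alpha r_t)$. Therefore
$$f_t(p_t)-f_t(\phi(p_t))\le\alpha^{-1}\log(1+\alpha r_t)\le r_t-\alpha r_t^2/4 .$$
The sum over $t$ is at most $\sqrt{\Lambda V_T(\phi)}+\Lambda-\alpha V_T(\phi)/4\le\Lambda/\alpha+\Lambda$.

(3) Let $\kappa'=\kappa+4$, with $\kappa$ from Lemma 3.1. If $T<d$ or $T\le\kappa'$, take all weights to be zero. Otherwise put $h=\sqrt{\kappa'/T}$. Monotonicity of $\psi$ gives $\psi(x)\ge\min\{x,h\}-h^2/(2c)$. Theorem 3.3(1), applied to $T^2\theta_\phi$, then yields
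$$
\min_{\omega\in[0,1]^T}\sum_t\big(\omega_tT^2r_t(\phi)+(1-\omega_t)h\big)=\sum_t\min\{T^2r_t(\phi),h\}\le\kappa'/c
$$
for every $\phi$. The set $\operatorname{End}(\mathcal P)$ is compact and convex. By the minimax theorem, a single $\omega$ satisfies
$$T^2\max_\phi\sum_t\omega_tr_t(\phi)+h\sum_t(1-\omega_t)\le\kappa'/c .$$
Both terms are nonnegative, the first because $\phi$ may be the identity. Each is therefore at most $\kappa'/c$, which gives the two bounds. ∎

**Proof of Proposition 4.1.** Let $v_t=(t/T,t^2/T^2)$, $p_t=(v_t,0)$, and $\ell_t=(v_t,(-1)^t)$. Take $\mathcal P=\operatorname{conv}\{v_t\}\times[-1,1]$ and $\mathcal L=\operatorname{conv}\{\ell_t\}$. For $p=(a,a',a'')$ and $\ell=(y,y',y'')$, let $u(p,\ell)=a''y''$.

Pair round $t$ with round $t+1$ for odd $t$, and replace both strategies and both losses by their averages. Every strategy is a best response to an averaged loss, so the resulting average tensor lies in $\mathcal S$. Each replacement changes the sum by $\frac12(\hat\ell_t-\hat\ell_{t+1})\otimes(\hat p_t-\hat p_{t+1})$, which has norm $O(1/T)$. This proves the distance bound.

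Now consider the bi-affine function
$$a'-2ay+y'=(a'-a^2)+(y'-y^2)+(a-y)^2 .$$
All three terms on the right are nonnegative, and they vanish on the play. They must therefore vanish on every term of positive weight in any decomposition. By strict convexity, $y'=y^2$ forces the loss to be one of the $\ell_t$, where $R=u+1$. The total of $u$ is zero, so every decomposition has value $T$. ∎

**Proof of Lemma 4.2.** For $X\in\operatorname{conv}\{\hat\ell\otimes\hat p\}$, let $g(X)$ be the least average of $R$ over convex decompositions of $X$. The epigraph of $g$ is the compact set $\operatorname{conv}\{(\hat\ell\otimes\hat p,R(p,\ell))\}$ plus the upward ray. So $g$ is closed and convex, and equals the supremum of its affine minorants.

Affine functions of $\hat\ell\otimes\hat p$ are exactly the bi-affine functions of $(p,\ell)$. Such a function lies below $g$ if and only if it lies below $R$. Evaluating at $\frac1T\sum_t\hat\ell_t\otimes\hat p_t$ proves the lemma. ∎

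**Proof of Lemma 4.3.** The function $2-F$ is nonnegative. By (3), for every $i$ and $t$,
$$
\frac{2-F(x_i,\ell_t)}{T(d+1)}\le2-F(p_t,\ell_t)\le\sum_{t'}\big(2-F(p_{t'},\ell_{t'})\big)\le2T .
$$
Thus $|F(x_i,\ell_t)|\le2(d+1)T^2$. Define $(\theta_F)_{ij}=F(x_i,y_j)$, with zeros in unused columns. Then $\langle\theta_F,z(p,\ell)\rangle=F(p,\ell)$ wherever $z$ is defined. At a cut this value is at most $R(b(\ell^*),\ell^*)=0$. The entries of $\eta\theta_F$ are at most $H-1$ in absolute value.

To construct $N$, list the vectors $\hat y_j$ as the first rows of a matrix $A$. Complete it with standard basis vectors to an invertible $(n+1)\times(n+1)$ matrix. Since $QA$ is an invertible integer matrix, $|\det A|\ge Q^{-(n+1)}$.

Put $\rho=1/(2DT)$. Let $N$ consist of all arrays $\nu_{ij}=(A\xi_i)_j$ with $\xi_0,\dots,\xi_d\in[-\rho,\rho]^{n+1}$. The entries of $\nu$ are at most $1$ in absolute value, and
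$$
|\langle\nu,z(p,\ell)\rangle|=\Big|\sum_i\lambda_i(p)\langle\xi_i,\hat\ell\rangle\Big|\le2D\rho=\epsilon .
$$
Finally,
$$\operatorname{vol}(N)=\big((2\rho)^{n+1}|\det A|\big)^{d+1}\ge(2\rho/Q)^D,$$
so $\kappa=D\log(HQ/\rho)$ suffices. At any earlier time, the same construction with the $y_j$ seen so far shows that $0$ is $\kappa$-robust. ∎

**Proof of Theorem 1.3.** Let $V=\sum_tR(p_t,\ell_t)^2$. Every learner has $\mathsf{ProfileSwapReg}_T\le\sum_tR(p_t,\ell_t)\le\sqrt{TV}$. We may therefore assume $T\ge D\log(QT)$, in which case $\kappa=O(dn\log(QT))$.

*Case (i).* Let $V'=\sum_tR(p_t',\ell_t)^2$. The function $R$ is nonnegative and affine in $p$, so (3) gives $V'\le4V$.

Take a certificate $F$ with $\sum_tF(p_t,\ell_t)\ge0$. Apply Lemma 4.3 and Theorem 3.3(2) to the rounds that are not new, and Cauchy–Schwarz to the new rounds. Since $F_+\le R$,
$$
\sum_tF(p_t',\ell_t)\le\sqrt{2(\kappa+4)V'/c}+2+\sqrt{(n+1)V'} .
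$$
By (3) and $F\le2$, we also have $\sum_tF(p_t,\ell_t)\le(1-1/T)\sum_tF(p_t',\ell_t)+2$. Lemma 4.2 completes this case.

*Case (ii).* For a rational polytope, the optimization oracle yields exact membership and a decomposition $\ell_t=\sum_{i=0}^n\pi_iv_i$ into vertices, in polynomial time (Grötschel et al., 1993, Chapter 6).

Let $J=(n+1)T$. Choose integers $0\le k_i\le(J+n+1)\pi_i$ with sum $J$; rounding down shows that they exist. Put $\ell_t'=\sum_ik_iv_i/J$, which lies in $\mathcal L\cap(QJ)^{-1}\mathbb Z^n$. Then
$$\ell_t=\frac T{T+1}\ell_t'+\frac1{T+1}\ell_t''\qquad\text{for some }\ell_t''\in\mathcal L .$$

Run case (i) on the losses $\ell_t'$. Since every certificate is at most $2$, Lemma 4.2 shows that the true profile swap regret exceeds the rounded one by at most $2$. Also $|R(p_t,\ell_t)-R(p_t,\ell_t')|\le4/T$, so $\sqrt V$ changes by at most $4/\sqrt T$. Because $\log(QJT)=O(\log(QT))$ and $T\ge D\log(QT)$, this adds $O(1)$ to the bound. ∎

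**Proof of Theorem 4.4.** Let $z(\mu,\ell)=\ell\otimes\mathbb E_\mu m(p)$ and $\theta_\phi=[I_d\ \ 0]-M$.

We use the following theorem of Zhang et al. (2025). Given oracle access to a convex body $\mathcal L$ with known inner and outer balls, and a bounded map $G:\mathcal L\to\mathbb R^d$, one can compute in polynomial time a finitely supported random point $y\in\mathcal L$ with $\mathbb E\langle G(y),\ell-y\rangle\le\epsilon$ for all $\ell\in\mathcal L$.

Given a test $\theta$, apply this to $G(y)=\theta\,m(b(y))$. As in Farina and Perdomo (2026), let $\mu$ be the law of $b(y)$. With $s=\mathbb E[y\otimes m(b(y))]$, we have $\langle\theta,z(\mu,\ell)\rangle\le\langle\theta,s\rangle+\epsilon$ for all $\ell$. This is a responder, and
$$\langle\theta_\phi,s\rangle=\mathbb E\langle y,b(y)-\phi(b(y))\rangle\le0.$$

Take $H=T(\Gamma+1)+1$ and $N=[-\rho,\rho]^k$ with $\rho=1/(k\Gamma^2T)$. Then $\eta\theta_\phi$ is $O(k\log(k\Gamma T))$-robust for all $\eta\in[0,T]$. Theorem 3.3 proves the claim when $T\ge k$, and Cauchy–Schwarz proves it when $T<k$. ∎

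**Proof of Lemma 5.1.** Both deviations in this proof leave $a$ unchanged. Call the union of the blocks $(i,\cdot)$ phase $i$.

Stop at the end of phase $i$, and consider the deviation that moves all mass from coordinates $h>i$ to coordinate $i$. It does not change the loss in earlier phases. In phase $i$ it saves at least $2T^{-1/2}\sum_{h>i}x_{t,h}$ per round. Its expected total saving is at most $\mathcal R$. Summing over phases,
$$\mathbb E\sum_t\sum_{h>i_t}x_{t,h}\le k\mathcal R\sqrt T/2 .$$

Next consider the deviation that replaces $x$ by the last vertex. The first term of its loss is at most $1+3/\sqrt T$. The learner's first term is at least $1+2\sum_{h<i_t}x_{t,h}$. Hence
$$\mathbb E\sum_t\sum_{h<i_t}x_{t,h}\le(\mathcal R+3\sqrt T)/2 .$$
Adding the two bounds proves the lemma. ∎

**Proof of Lemma 5.2.** Consider the deviation that keeps $x$ and replaces $a_j$ by $\sum_h\vartheta_{hj}x_h$ for each $j\le k$. It is an affine self-map of $\mathcal P$. In round $t$, its prediction differs from $\vartheta_{i_tj_t}$ by at most $2\rho(1-x_{t,i_t})$.

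Given $\vartheta$ and $p_t$, the sign $\xi_t$ has mean $\vartheta_{i_tj_t}$. Therefore
$$
\mathcal R\ge\mathbb E\sum_t(a_{t,j_t}-\vartheta_{i_tj_t})^2-4\rho^2\,\mathbb E\sum_t(1-x_{t,i_t}) .
$$
By Lemma 5.1 and the choice of $\rho$, the subtracted term is at most $\mathcal R+1$.

The van Trees inequality (Gill and Levit, 1995) bounds the mean squared error of any estimator from below by the reciprocal of the prior's Fisher information plus the expected Fisher information of the data. Our prior has information $\pi^2/\rho^2$. Each sign has information $1/(1-\vartheta_{ij}^2)\le2$, and earlier blocks are independent of $\vartheta_{ij}$. So each block contributes at least
$$
\sum_{s=0}^{B-1}\frac1{2s+\pi^2/\rho^2}\ge\frac12\log\Big(1+\frac{2B\rho^2}{\pi^2}\Big)\ge\frac12\log\Big(1+\frac{\sqrt T}{40k^3}\Big),
$$
where we used $B\ge T/(2k^2)$. Summing over the $k^2$ blocks completes the proof. ∎
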